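# Learning Exactly Domain Invariant Representations from Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation shared between several data sources should not reveal where an example came from. Domain critics achieve this only approximately, and measuring the remaining Wasserstein distance takes a number of labels exponential in the dimension. We determine what it takes to remove the discrepancy entirely. We construct a randomized encoder whose class-conditional output distributions, averaged over its finite sample, are identical across domains for all data distributions. When the underlying model is accurate on every class, the encoder moves its representation by at most a constant times the joint Wasserstein objective of Andéol et al., plus a tolerance $\Delta$. With $K$ balanced classes in dimension $d\ge3$, this requires $\Theta(\log K+d\log(1/\Delta))$ labels per class and $(\Theta(1)/\Delta)^d$ examples per class in total. Both orders are optimal. In high dimension, the objective together with a sampling term is also the minimax cost of exact invariance. The label bound follows from an information inequality: an exactly invariant encoder with $n$ labels per domain transmits at most $4n/K$ bits, however many unlabeled examples it has. For regression with continuous labels it transmits nothing.

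## 1 Introduction

Features extracted from images or measurements usually carry traces of the device, site or user that produced them. Predictors built on such features can then be less reliable on one source than on another, and a released feature vector can disclose its origin. Both problems disappear if features and labels have the same joint distribution in every domain.

Andéol et al. [1] pursue this goal for partially labeled domains. They bound the joint Wasserstein distance by an objective made of two classification losses and a critic applied to data with imputed labels. The resulting invariance is approximate, because the losses do not vanish. Nor can the remainder be cheaply measured, as estimating a Wasserstein distance suffers from the curse of dimensionality [2, 3].

This leaves two questions. How many labels does it take to make a high-dimensional representation jointly invariant? How much must the representation change? We answer both for encoders that are *exactly* invariant under every distribution:

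- A number of labels per class that is logarithmic in the unlabeled sample size suffices. The representation moves by no more than a multiple of the objective of [1], plus a sampling term (Theorem 1).
- Each label per class allows at most four bits of information into the representation (Theorem 2).
- The sampling term and the classification losses are unavoidable, even if the original representation is already invariant (Theorem 3).

Together these results give the sample complexity and the minimax cost (Theorem 4).

As in conformal prediction, exactness holds on average over the encoder's sample. It therefore protects one output against an observer who does not see that sample. Theorem 2 also determines the number of labels needed to protect many predictions jointly. The underlying model is taken as given, and its training data are not counted.

## 2 Related work

### 2.1 Domain Invariance

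Adversarial and transport methods align feature distributions [4, 5] or joint distributions [1, 6]. Their guarantees are upper bounds in which a discrepancy between domains remains. We keep the division of labor of [1]: unlabeled data align the distributions defined by predicted labels, and labeled data account for prediction errors. Where [1] bounds the effect of these errors by a triangle inequality, we cancel it.

### 2.2 Fair Prediction

Class-conditional invariance of a prediction is known as equalized odds [7]. Woodworth et al. [8] observe that it cannot be ensured exactly conditionally on a finite sample, and obtain violations of order $n^{-1/2}$ for binary predictors. Xian and Zhao [9] give approximate guarantees for multiclass post-processing.

Chzhen et al. [10] use ranks to obtain exact *marginal* invariance of a scalar prediction on average over the sample. We adopt their type of guarantee. Our Lemma 4 is the known distribution-freeness of transport ranks [11, 12]. Ranks alone do not give joint invariance, since the class within which a new input should be ranked is unknown.

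### 2.3 Exact Simulation

Bernoulli factories simulate functions of unknown probabilities from a random number of samples [13]. They have been used to satisfy constraints exactly in mechanism design [14], and have been built from spanning arborescences [15]. We need a fixed sample size and can assume nothing about the distribution. We combine Wilson's cycle popping [16] with U-statistics and the classical double-sample symmetrization.

## 3 Exact Invariance and Optimal Transport

Let $\mathcal X$ be a standard Borel input space, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal Z$ be a compact metric space of diameter at most one. We give $\mathcal Z\times\mathcal Y$ the metric
$$c((z,y),(z',y'))=\max\{\operatorname{dist}(z,z'),\mathbf 1[y\ne y']\},$$
and write $W$ for the 1-Wasserstein distance on this space or on $\mathcal Z$. For a measure $\mu$ and a kernel $T$, put $\mu T=\int T(x,\cdot)\,\mu(dx)$. We write $|\mu|$ for total mass and $\|\cdot\|$ for the total variation norm. The symbols $C,c_0$ denote positive universal constants.

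Domain $i\in\{1,2\}$ is a distribution $P_i$ on $\mathcal X\times\mathcal Y$. More domains are treated in Supplementary Note B. A *cell* is a pair $a=(i,y)$, and $\bar a=(3-i,y)$ is its counterpart. We write $\pi_a=P_i(Y=y)$, and $P_a$ for the law of $X$ given $Y=y$ in domain $i$.

The given model consists of a feature map $\Phi:\mathcal X\to\mathcal Z$, a classifier $f:\mathcal X\to\mathcal Y$ and a domain classifier $h:\mathcal X\to\{1,2\}$. If the domain is recorded with the input, $h$ simply reads it. Put $\Psi=(\Phi,f)$ and $g=(h,f)$. Let $P_i^t$ be the law of $(\Phi(X),Y)$ under $P_i$, and define
$$\varepsilon_i=P_i\big(g(X)\ne(i,Y)\big),\qquad \mathcal L=W(P_1^t,P_2^t)+\varepsilon_1+\varepsilon_2 .$$
Imputing any fraction of the labels moves $P_i^t$ by at most $\varepsilon_i$. Thus, when $h$ makes no errors, $\mathcal L$ is within a factor two of the population objective of [1], taken with cost $c$, zero-one loss and unit weights.

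**Definition 1.** A *learner* receives a sample $S$ of $n$ labeled and $m$ unlabeled examples from each domain, all independent. It maps a new input $x$ to an output $O\sim T_S(x,\cdot)$ in $\mathcal Z\times\mathcal Y$. Let $\bar T=\mathbb E_S T_S$. The learner is *exact* if, for every pair $(P_1,P_2)$,
$$P_a\bar T=P_{\bar a}\bar T\qquad\text{whenever }\pi_a,\pi_{\bar a}>0 .$$
Its *displacement* in domain $i$ is $D_i=\mathbb E\,c(\Psi(X),O)$, where $X$ is drawn from $P_i$ independently of $S$.

Joint invariance is possible only if the two label distributions agree. In that case exactness says that $(O,Y)$ has the same law in both domains, so every fixed downstream predictor has the same risk in both. The triangle inequality then gives
$$D_1+D_2\ge W(P_1^t,P_2^t).\tag{1}$$
A constant output is exact, so the difficulty is to keep the displacement small.

## 4 Relating True Labels to Predicted Labels

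### 4.1 A Random Walk on the Model's Mistakes

For $a=(i,y)$, let $p_a=P_i(g(X)=a)$. Assume in this section that all $p_a$ and $\pi_a$ are positive. Define
$$\begin{aligned}
\Lambda_a&=P_i(X\in\cdot\mid g(X)=a),\\
F_a&=P_i(X\in\cdot,\ Y\ne y\mid g(X)=a),\\
E_a&=P_a(X\in\cdot,\ g(X)\ne a).
\end{aligned}$$
The distribution $\Lambda_a$ can be sampled without labels. The measures $F_a$ and $E_a$ describe false positives and false negatives. Their masses $\phi_a=|F_a|$ and $e_a=|E_a|$ are one minus precision and one minus recall. With $\theta_a=\pi_a/p_a$, counting true positives in two ways gives
$$\Lambda_a-F_a=\theta_a(P_a-E_a),\qquad 1-\phi_a=\theta_a(1-e_a).\tag{2}$$
Now set
$$\mu_a=F_a+\theta_aE_{\bar a},\qquad \kappa_a=1-|\mu_a|=\theta_a(1-e_a-e_{\bar a}).$$
Consider a walk that, at a point of predicted cell $a$, stops with probability $\kappa_a$ and otherwise jumps according to $\mu_a$. For a poor model $\kappa_a$ can be negative, so we state its key property algebraically.

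**Lemma 1.** *Let a scalar $q$ and a bounded signed kernel $T$ on $\mathcal X$ satisfy*
$$T(x,\cdot)=q\,\kappa_{g(x)}\delta_x+\mu_{g(x)}T.\tag{3}$$
*Then*
$$P_aT=q(1-e_a-e_{\bar a})\Lambda_a+(E_a+E_{\bar a})T.\tag{4}$$

All proofs are in Supplementary Note A. The only part of (4) that depends on the domain is $\Lambda_a$. After the walk, aligning predicted classes therefore aligns true classes.

### 4.2 Simulating the Walk from a Finite Sample

Truncating the walk would destroy (3), so we use cycle popping. A *card* is $\mathrm{go}(x)$, $\mathrm{propose}(x)$, $\mathrm{skip}$ or $\mathrm{blank}$. For a finite measure $\sigma$ on non-blank cards, let
$$[\sigma]=\sigma+(1-|\sigma|)\delta_{\rm blank}.$$
This measure has total mass one, and is signed if $|\sigma|>1$. Put $\langle x\rangle=\delta_{\mathrm{go}(x)}+\delta_{\mathrm{propose}(x)}$ and $\gamma_a=[\int\langle x\rangle\,\mu_a(dx)]$.

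Give each cell a stack of $\ell$ cards and one spare card. A card $\mathrm{go}(x')$ on top of stack $a$ defines an arrow $a\to g(x')$. On input $x$, proceed as follows.

1. While the arrows contain a cycle, possibly a loop, remove the cards forming it. Fail if a stack becomes empty.
2. Follow the arrows from $g(x)$ until reaching a top card that is not a go card.
3. If this card is $\mathrm{propose}(x')$ and the spare card of $g(x')$ is not a go card, return $x'$. Otherwise return $x$.

**Lemma 2.** *Weight the cards by $\bigotimes_a\gamma_a^{\otimes(\ell+1)}$. Let $q$ be the weight of success, and let $T(x,\cdot)$ be the signed law of the returned point restricted to success. Then (3) holds. If all $|\mu_a|\le2/5$, then $T/q$ is a Markov kernel and $q\ge1-2K(2/5)^\ell$.*

To produce cards for $a=(i,y)$, take independent examples $(X,Y)\sim P_i(\cdot\mid g=a)$, $X'\sim P_a$ and $X''\sim P_{\bar a}$, and form
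$$\xi=\mathbf 1[g(X')\ne a]\,\delta_{\rm skip}+\mathbf 1[g(X')=a,\,Y\ne y]\,\langle X\rangle+\mathbf 1[Y=y,\,g(X'')\ne\bar a]\,\langle X''\rangle.\tag{5}$$
Always $|\xi|\le3$. By (2), $(1-e_a)F_a+(1-\phi_a)E_{\bar a}=(1-e_a)\mu_a$. Hence $\sigma_a=\mathbb E\xi$ satisfies
$$[\sigma_a]=e_a\delta_{\rm skip}+(1-e_a)\gamma_a.\tag{6}$$
A draw from $[\xi/3]$ has law $[\sigma_a/3]$. The next lemma removes the factor three, at the price of a very small negative part.

**Lemma 3.** *Let $\beta\ge2$, $L\ge1$ and $\eta\in(0,1)$. For some $N=O_\beta(L+\log(1/\eta))$, there is a signed kernel $G=G^0+G^1$ from $2N$ cards to $L$ cards with the following properties. The kernel $G^0$ is sub-Markov, and $\|G^1\|\le\eta$ at every input. For every $\sigma$ with $|\sigma|\le\beta$,*
$$[\sigma/\beta]^{\otimes2N}G=\lambda(\sigma)\,[\sigma]^{\otimes L},$$
*where $\lambda(\sigma)\in[0,1]$, and $\lambda(\sigma)\ge1-\eta$ if $|\sigma|\le0.84$.*

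### 4.3 Aligning Predicted Classes with Unlabeled Data

For each class $y$, draw $k$ points from $\Lambda_{(1,y)}$, and call their images under $\Psi$ the *anchors* of $y$. For each cell $a$, draw $k-1$ further *companions* from $\Lambda_a$.

Given $x$ with $g(x)=a=(i,y)$, match the images of $x$ and its companions to the anchors of $y$ at minimum total cost, breaking ties uniformly. Return the anchor assigned to $x$. Let $R$ be the resulting kernel, averaged over companions with the anchors fixed.

Let $\omega_k=\sup_\nu\mathbb E\,W(\hat\nu_k,\nu)$, where $\hat\nu_k$ is the empirical measure of $k$ draws from a distribution $\nu$ on $\mathcal Z$.

**Lemma 4.** *For $a=(i,y)$, the law $\Lambda_aR$ is uniform on the anchors of $y$. For $X\sim\Lambda_a$, the expected distance from $\Psi(X)$ to its anchor is at most $W(\Phi_\#\Lambda_a,\Phi_\#\Lambda_{(1,y)})+2\omega_k$.*

## 5 Learning an Exactly Invariant Representation

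We now compose these operations and cover the negative part with noise that does not depend on the input. Fix a default output $o_0$ and parameters $\pi_0\in(0,1/K]$ and $\delta\in(0,1/2]$. Set
$$k=\lfloor\pi_0m/5\rfloor,\quad \eta=\frac{\delta}{30Km},\quad \ell=\lceil3\log(1/\eta)\rceil,\quad L=2(\ell+1),\quad u=4K\eta,$$
and take $N$ and $G$ from Lemma 3 with $\beta=3$.

> **Algorithm 1.** *Input:* a sample $S$ and a point $x$.
>
> 1. Split each labeled sample in half. For every $a=(i,y)$, select from domain $i$ the first $2N$ first-half examples with $g=a$, the first $4N$ second-half examples with label $y$, and the first $2k$ unlabeled examples with $g=a$. If $k=0$ or there are too few examples, output $o_0$.
> 2. Choose anchors and companions from disjoint unlabeled examples. Using disjoint labeled triples in (5), draw $2N$ cards for each cell.
> 3. Apply $G$ in each cell, delete skips, and keep the first $\ell+1$ cards, failing if too few remain. Run cycle popping from $x$, and match the returned point to an anchor. Let $V(x,\cdot)$ be the resulting signed measure on the $Kk$ anchors, with failures contributing zero.
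> 4. Output anchor $j$ with probability $\dfrac{V(x,j)+u}{1+(Kk+1)u}$, and $o_0$ with the remaining probability.

Call $(P_1,P_2)$ *regular* if the label distributions agree, every class has probability at least $\pi_0$, and $e_a,\phi_a\le1/5$ for every cell.

**Theorem 1.** *Algorithm 1 is exact for all sample sizes. If the pair is regular and $m\ge n\ge C\pi_0^{-1}\log(m/\delta)$, then*
$$D_i\le W(P_1^t,P_2^t)+3(\varepsilon_1+\varepsilon_2)+2\omega_k+\delta\qquad(i=1,2).$$
*Under the same conditions, the output label is wrong on class $y$ with probability at most $e_{(1,y)}+e_{(2,y)}+\delta$.*

**Remark 1.** Regularity is needed for small displacement only. Some assumption on every cell is necessary for that purpose. By Lemma 5 below, two classes that are indistinguishable in both domains force every exact learner to ignore its input. So does one class that looks the same in both domains. Exact learners thus need domain-specific input features, which agrees with an empirical observation in [1].

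## 6 Lower Bounds and Optimal Rates

Our lower bounds remain valid if exactness is required only for pairs on which $h$ identifies the domain without error.

### 6.1 Information Carried by an Invariant Representation

**Lemma 5.** *Suppose all classes have positive probability and the $K$ measures $P_{(1,y)}-P_{(2,y)}$ are linearly dependent. Then, for every exact learner, $\bar T(x,\cdot)$ does not depend on $x$.*

Any pair with a common label distribution can be made degenerate in this sense by mixing its two rarest classes. Unlabeled data cannot detect the change, which yields the following bounds.

**Theorem 2.** *Suppose the label distributions agree, and in (a) and (b) that all classes have positive probability. The following hold for every $m$ and in either domain.*

*(a) Every exact learner satisfies $I(X;O)\le4n/K$ bits.*

*(b) Suppose a learner encodes $M$ independent inputs together, and that for all pairs the law of its whole output $O$, given their labels, does not depend on their domains. Then $I(Y_1,\dots,Y_M;O)\le4n/K$ bits.*

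*(c) Let $\mathcal Y=\mathbb R$, and suppose $(O,Y)$ has the same law in both domains for all pairs with a common label distribution. If that distribution has infinite support, then $O$ is independent of $X$.*

By (b) and Fano's inequality, predicting $M$ uniform labels with error at most $1/4$ while hiding their domains jointly takes $\Omega(MK\log K)$ labels. For a sufficiently accurate model, this is attained by running Algorithm 1 on $M$ disjoint samples, with $\mathcal Z$ a single point. Using fresh labels for each prediction is thus optimal up to a constant.

### 6.2 Unavoidable Displacement

The next bounds hold at each individual pair of distributions. For $0<r<1/3$, put
$$\zeta_i=\Pr\nolimits_i\big(c(\Psi(X),O)>r\big),\qquad \rho=\max_i\sup_oP_i\big(c(\Psi(X),o)\le3r\big),$$
where $\Pr_i$ indicates that the new example comes from domain $i$.

**Theorem 3.** *Suppose the label distributions agree and all classes have probability at least $\pi_0$. Every exact learner satisfies*
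$$(1-\zeta_i)\log_2(1/\rho)\le4n/K+1,\tag{7}$$
$$\zeta_1+\zeta_2\ge1-(2n+2m+1+\pi_0^{-1})\rho.\tag{8}$$
*If moreover $h$ makes no errors and $P_i(Y=f(X)\mid X)\ge1/2$ almost surely in both domains, then for every $m$,*
$$3(\zeta_1+\zeta_2)\ge\varepsilon_1+\varepsilon_2-2(5n^2+\pi_0^{-1})\rho.\tag{9}$$

Inequality (9) applies even when $\Psi$ is already invariant, so that an encoder knowing the distributions would leave it unchanged.

### 6.3 Sample Complexity and Minimax Cost

Let $\mathcal Z=[0,1]^d$ with the supremum norm and $d\ge3$. To cover all models at once, let $\mathcal X=\{1,2\}\times\mathcal Z\times\mathcal Y$ with coordinates $(h,\Phi,f)$. We consider regular pairs with uniform labels and $\pi_0=1/K$.

**Theorem 4.** *(a) Let $0<\Delta\le1/100$. An exact learner with $D_1,D_2\le3\mathcal L+\Delta$ on all these pairs exists if*
$$n\ge CK\big(\log K+d\log(1/\Delta)\big)\qquad\text{and}\qquad n+m\ge K(C/\Delta)^d.$$
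*Both conditions are necessary with $c_0$ in place of $C$.*

*(b) Let $w\in[0,1]$, $\varepsilon\in(0,1/5]$, $m\ge2$ and $CK\log m\le n\le\min\{m,\,2^d\sqrt\varepsilon/3\}$. Then, up to universal constant factors,*
$$\inf_{\text{exact learners}}\ \ \sup_{W(P_1^t,P_2^t)\le w,\ \varepsilon_1,\varepsilon_2\le\varepsilon}\ \max_iD_i\ \asymp\ w+\varepsilon+(K/m)^{1/d}.$$

## 7 Conclusion

Exact joint invariance takes a number of labels linear in the dimension of the representation, and the exponential part of the sample can be unlabeled. In the high-dimensional regime of Theorem 4(b), the objective of [1] measures the cost of this invariance, and neither its critic nor its classification losses can be dropped.

The results are theoretical. Our constants are large, and we have not studied running time. It remains to find the best constant in Theorem 2 and the weakest per-class accuracy under which logarithmically many labels suffice.

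# Supplementary Notes

## A Proofs of Main Results

### Proof of Lemma 1

Integrating (3) against $\Lambda_a$ gives
$$(\Lambda_a-F_a)T=q\kappa_a\Lambda_a+\theta_aE_{\bar a}T.$$
By (2), the left side equals $\theta_a(P_a-E_a)T$. Divide by $\theta_a$. ∎

### Proof of Lemma 2

We use Wilson's theorem [16] in the following form. Give each non-sink vertex of a finite graph an independent infinite i.i.d. stack of arrows, with the sink reachable from every vertex. Then cycle popping terminates almost surely, the removed cards and final arrows do not depend on the order of popping, and the final arrows are independent of the collection of popped cycles.

First suppose all $|\mu_a|\le2/5$, so that each $\gamma_a$ is a probability. Extend the stacks to infinite ones, and let cards other than go point to a sink. Given all arrows, the contents of the cards are independent, with laws determined by their cell and arrow. Hence the final top *cards* are independent of the numbers of removed cards. In particular, they are independent of success.

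Choose the order of popping by following arrows from $a$ and removing cycles as they close. This reads a fresh card at each step, and ends at the card reached from $a$ in the final configuration. Stack $a$ loses one card at each return to $a$, and none afterwards. It therefore loses at least $\ell$ cards with probability at most $(2/5)^\ell$. A union bound proves the estimate on $q$. Also $q>0$, since all top cards may be blank.

Put $\mathsf M_{ab}=\mu_a(g=b)$. The proposal reached from $a$ has sub-probability law $\sum_{t\ge0}\sum_b(\mathsf M^t)_{ab}\mu_b$. The spare card accepts $x'$ with probability $\kappa_{g(x')}$. Accepted proposals thus have law
$$A_a(dx')=\kappa_{g(x')}\sum_{t\ge0}\sum_b(\mathsf M^t)_{ab}\,\mu_b(dx').$$
Since $\kappa=(I-\mathsf M)\mathbf 1$, we get $|A_a|=\sum_{t\ge1}(\mathsf M^t\kappa)_a=1-\kappa_a$. Given success, the returned point therefore has law
$$T_*(x,\cdot)=\kappa_{g(x)}\delta_x+A_{g(x)}.$$
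Separating the term $t=0$ in $A_a$ shows that $A_a=\mu_aT_*$. Hence $T=qT_*$ satisfies (3).

For general $\mu_a$, replace every $\mu_a$ by $s\mu_a$, and $\kappa_a$ by $1-s|\mu_a|$. There are finitely many cards, so both sides of (3), evaluated on a measurable set, are polynomials in $s$. They agree for small $s>0$, hence at $s=1$. ∎

### Proof of Lemma 3

Let $\Gamma$ fix the blank card and send any other card $v$ to $\beta\delta_v+(1-\beta)\delta_{\rm blank}$. Then $[\sigma/\beta]\Gamma=[\sigma]$. Given $N$ cards, let $U$ be the average of $\Gamma^{\otimes L}$ over all ordered selections of $L$ distinct positions. This signed measure has mass one, norm at most $(2\beta)^L$, and mean $[\sigma]^{\otimes L}$.

*Positivity.* We claim that $U\ge0$ if $N\ge400\beta L$ and the number $s$ of non-blank cards satisfies $\beta s\le0.9N$.

Regard the non-blank cards as distinct. An outcome with $j$ specified non-blank cards in specified positions, and blanks elsewhere, has weight
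$$\frac{\beta^j\,u_{L-j}}{N(N-1)\cdots(N-j+1)}.$$
Here $u_t=\mathbb E(1-\beta)^{H_t}$, and $H_t$ counts the non-blanks in $t$ draws without replacement from $N_*=N-j$ cards, of which $s_*=s-j$ are non-blank. The generating function
$$F(z)=\sum_t\binom{N_*}{t}u_tz^t=(1-(\beta-1)z)^{s_*}(1+z)^{N_*-s_*}$$
satisfies
$$(1-(\beta-1)z)(1+z)F'(z)=\big(N_*-\beta s_*-(\beta-1)N_*z\big)F(z).$$
Comparing coefficients gives the Krawtchouk recurrence
$$(N_*-t)u_{t+1}=\big(N_*-\beta s_*+(\beta-2)t\big)u_t-(\beta-1)t\,u_{t-1}.$$
We have $u_0=1$ and $N_*-\beta s_*\ge N/10$. Suppose $t<L$, $u_t>0$, and either $t=0$ or $u_{t-1}\le20u_t$. Then the right side is at least $(N/10-20\beta L)u_t\ge Nu_t/20$. Hence $u_{t+1}\ge u_t/20$, and the claim follows by induction.

*Cutoff.* Arrange the $2N$ cards in two blocks, and swap corresponding cards independently with probability $1/2$. Let $s,s'$ be the resulting numbers of non-blanks. Define
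$$G=\mathbb E_{\rm swap}\big[\mathbf 1[\beta s'\le0.87N]\;U(\text{first block})\big].$$
Swapping preserves the law of an i.i.d. sample. The required identity therefore holds with
$$\lambda(\sigma)=\Pr\big(\beta\operatorname{Bin}(N,|\sigma|/\beta)\le0.87N\big).$$
Put $\alpha=0.03/\beta$. If $|\sigma|\le0.84$, Hoeffding's inequality gives $\lambda(\sigma)\ge1-e^{-2\alpha^2N}$.

Let $G^0$ collect the swaps with $\beta s\le0.9N$. It is sub-Markov by the claim. Any other contributing swap has $s-s'\ge\alpha N$. For *every* fixed input, $s-s'$ is a sum of $N$ independent symmetric variables in $[-1,1]$. Thus
$$\|G^1\|\le(2\beta)^Le^{-\alpha^2N/2}.$$
A suitable $N=O_\beta(L+\log(1/\eta))$ makes both errors at most $\eta$. ∎

### Proof of Lemma 4

Given the anchors, $X$ and its companions are exchangeable, and the matching rule respects their permutations. Each anchor is therefore assigned to $X$ with probability $1/k$. By the same symmetry, the expected cost of $X$ is the expected Wasserstein distance between the two empirical measures. The triangle inequality gives the bound. ∎

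### Proof of Theorem 1

*Validity.* All operations after $G$ are sub-Markov. Expanding the product of the $2K$ kernels $G^0+G^1$ writes $V(x,\cdot)$ as a sub-probability plus a remainder of norm at most $(1+\eta)^{2K}-1\le u$. The probabilities in Step 4 are thus nonnegative and sum to at most one.

*Exactness.* Condition on the cell and class memberships used in Step 1. If that step fails, the output is constant. Otherwise all $p_a,\pi_a$ are positive, and the selected examples are independent with the conditional laws required in Section 4. Condition also on the anchors.

By Lemma 3, the cards of cell $a$ have mean signed law $\lambda(\sigma_a)[\sigma_a]^{\otimes L}$. Expand this product using (6). Since $\gamma_a$ has total mass one, deleting skips and keeping $\ell+1$ cards gives
$$\lambda_a\gamma_a^{\otimes(\ell+1)},\qquad \lambda_a=\lambda(\sigma_a)\Pr\big(\operatorname{Bin}(L,1-e_a)>\ell\big).$$
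Different cells use independent examples, and the companions are independent of all of them. Therefore
$$\mathbb EV=\Big(\prod_a\lambda_a\Big)TR,$$
with $T$ from Lemma 2. Lemmas 1 and 4 give $P_aTR=P_{\bar a}TR$. Step 4 applies the same affine map at every input, so each anchor has equal probability under $P_a$ and $P_{\bar a}$. The default output then does too.

*Probability of the ideal walk.* Under regularity, (2) gives
$$\kappa_a=(1-\phi_a)\Big(1-\frac{e_{\bar a}}{1-e_a}\Big)\ge\frac35 .$$
Thus $|\mu_a|\le2/5$ and $|\sigma_a|=e_a+2(1-e_a)|\mu_a|\le0.84$. By Hoeffding's inequality, too many skips occur with probability at most $e^{-0.36(\ell+1)}\le\eta$. Also $(2/5)^\ell\le\eta$. Since $Kk\le m$,
$$\frac{q\prod_a\lambda_a}{1+(Kk+1)u}\ge1-6K\eta-8Km\eta\ge1-\delta/2 .$$

We have $p_a\ge0.8\pi_0$, $K\le\pi_0^{-1}\le m$ and $N=O(\log(m/\delta))$. For large $C$, each of the $6K$ requests in Step 1 is at most half the expected supply, and that expectation is at least $\pi_0n/4$. By Chernoff's bound, Step 1 fails with probability at most $6Ke^{-\pi_0n/32}\le\delta/2$. Consequently, with $T_*=T/q$,
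$$\bar T\ge(1-\delta)\,T_*\,\mathbb ER.\tag{10}$$
The classification bound follows from (4), Lemma 4 and (10).

*Displacement.* Write $\pi_y$ for the common class probabilities. For $a=(i,y)$, put
$$v_y=p_a\kappa_a=\pi_y(1-e_a-e_{\bar a}).$$
Then $\sum_yv_y=1-\varepsilon_1-\varepsilon_2$ and $v_y\le\min\{\pi_y,p_a,p_{\bar a}\}$. Since $T_*(x,\cdot)\ge\kappa_{g(x)}\delta_x$, the walk leaves the part $\sum_yv_y\Lambda_{(i,y)}$ of domain $i$ in place. Charging cost one to everything else, Lemma 4 and (10) yield
$$D_i\le\sum_yv_y\,W(\Phi_\#\Lambda_{(1,y)},\Phi_\#\Lambda_{(2,y)})+\varepsilon_1+\varepsilon_2+2\omega_k+\delta .$$
By (2), $\Lambda_a$ and $P_a$ share mass at least $1-e_a-\phi_a$. Moreover,
$$\sum_yv_y(e_{(i,y)}+\phi_{(i,y)})\le\sum_y\big(\pi_ye_{(i,y)}+p_{(i,y)}\phi_{(i,y)}\big)\le2\varepsilon_i .$$
The sum in the bound on $D_i$ is thus at most
$$\sum_y\pi_y\,W(\Phi_\#P_{(1,y)},\Phi_\#P_{(2,y)})+2(\varepsilon_1+\varepsilon_2).$$
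In any coupling of $P_1^t$ and $P_2^t$, the mass that changes label can be recoupled within labels, because the label distributions agree. This does not increase the cost. The last sum is therefore at most $W(P_1^t,P_2^t)$. ∎

### Proof of Lemma 5

Let $\sum_yb_y(P_{(1,y)}-P_{(2,y)})=0$ with $b_{y_0}\ne0$. Fix $x$ and put $a=(h(x),y_0)$. Replace $P_a$ by $(1-\tau)P_a+\tau\delta_x$, keeping the class probabilities, and let $\bar T_\tau$ be the new mean kernel.

Multiply the exactness identities of the perturbed pair by $b_y$ and sum. This gives $(\delta_x-P_a)\bar T_\tau=0$ for $\tau>0$. Since
$$\sup_{x'}\|\bar T_\tau(x',\cdot)-\bar T(x',\cdot)\|\le2(n+m)\tau,$$
letting $\tau\to0$ gives $\bar T(x,\cdot)=P_a\bar T$. By exactness, this is the same measure for both values of $h(x)$. ∎

### Proof of Theorem 2

(a) Let $y,y'$ be the two rarest classes, so that $\pi_y+\pi_{y'}\le2/K$. Define $P_i'$ by redrawing each label in $\{y,y'\}$, independently of $X$, with probabilities proportional to $\pi_y$ and $\pi_{y'}$. This preserves both marginals, and
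$$\mathrm{KL}(P_i\|P_i')=(\pi_y+\pi_{y'})\,I(X;Y\mid Y\in\{y,y'\})\le2/K\text{ bits}.$$
The unlabeled samples have unchanged laws, so the divergence between the two laws of $S$ is at most $4n/K$ bits.

By Lemma 5, the mean kernel $\bar T'$ under the new pair is a constant $\nu$. Data processing gives $\mathrm{KL}(\bar T(x,\cdot)\|\nu)\le4n/K$ for every $x$. Finally, $I(X;O)\le\mathbb E\,\mathrm{KL}(\bar T(X,\cdot)\|\nu)$.

(b) By symmetry, consider domain 1. Use the same mixed pair, and put $Q=P'_{(1,y)}=P'_{(1,y')}$. For a probability $H$, let $\mathcal V_H$ be the linear span of $H$ and all $P'_a$. Replace $P'_{(1,y)}$ by $(1-\tau)Q+\tau H$. The class-conditional laws of this perturbed pair span $\mathcal V_H$.

Apply its mean kernel to a product of $M$ elements of $\mathcal V_H$. By exactness and multilinearity, a factor $(1-\tau)Q+\tau H$ can be replaced by $P'_{(2,y)}=P'_{(2,y')}$, and then by $Q$, without changing the result. Hence any such product with a factor $H-Q$ is mapped to zero. Letting $\tau\to0$ gives the same property for $\bar T'$.

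Take first $H=P_{(1,y)}$. Then $P_{(1,y')}-Q$ is a multiple of $H-Q$, and $\mathcal V_H$ contains every original class-conditional law of domain 1. In $(\bigotimes_jP_{(1,y_j)})\bar T'$, all factors with label $y$ or $y'$ can therefore be replaced by $Q$. Taking $H$ to be each remaining class-conditional law replaces the other factors.

Thus $(\bigotimes_jP_{(1,y_j)})\bar T'=Q^{\otimes M}\bar T'$ for every label vector. Data processing, as in (a), finishes the proof.

(c) There are disjoint label sets $A,A'$ of positive probability with arbitrarily small total probability $t$. In each domain, redraw the labels in $A\cup A'$ from their conditional law, independently of $X$. The sample can be coupled so that it changes with probability at most $2nt$.

The proof of Lemma 5 applies to the new pair with $A,A'$ as two classes, since its perturbation preserves the label law. The new mean kernel is thus constant. Hence $\|\bar T(x,\cdot)-\bar T(x',\cdot)\|\le8nt$ for all $x,x'$. Let $t\to0$. ∎

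### Proof of Theorem 3

Let $\mathcal N$ be the event $c(\Psi(X),O)\le r$. It has probability $1-\zeta_i$, and would have probability at most $\rho$ if $X$ and $O$ were independent. Data processing gives $I(X;O)\ge(1-\zeta_i)\log_2(1/\rho)-1$. Together with Theorem 2(a), this proves (7).

The other two bounds are trivial if $\rho\ge\pi_0$, so assume $\rho<\pi_0$. Partition $\mathcal Z\times\mathcal Y$ into finitely many Borel sets $B$ of diameter at most $r$, and put
$$A_B=\{x:c(\Psi(x),B)\le r\}.$$
The set $\Psi(A_B)$ has diameter at most $3r$, so $P_i(X\in A_B)\le\rho$. All points of $B$ and $\Psi(A_B)$ share one label coordinate $y_B$. Moreover,
$$\sum_B\Pr\nolimits_2(O\in B,\ X\notin A_B)\le\zeta_2.\tag{11}$$
For each $B$ we will alter domain 2, and write $\Pr_i^B$ for probabilities under the altered pair. Both alterations below leave class $y$ with probability at least $(1-\rho/\pi_0)\pi_y$.

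*Proof of (8).* Condition domain 2 on $X\notin A_B$. Exactness, summed over classes, gives
$$\Pr\nolimits_2^B(O\in B)\ge(1-\rho/\pi_0)\Pr\nolimits_1^B(O\in B,\ \mathcal N).$$
The last probability is at least the original probability that $O\in B$, that $\mathcal N$ holds, and that no sample point of domain 2 has its image within $3r$ of $\Psi(X)$. Indeed, on this event the sample of domain 2 avoids $A_B$, and its likelihood ratio is at least one. These original probabilities sum over $B$ to at least $1-\zeta_1-(n+m)\rho$.

On the other hand,
$$\Pr\nolimits_2(O\in B,\ X\notin A_B)\ge(1-\rho)^{n+m+1}\Pr\nolimits_2^B(O\in B).$$
Summing over $B$ and using (11) proves (8).

*Proof of (9).* We may assume $n\rho\le1$. This time, give the label $y_B$ to every point of $A_B$ in domain 2. The unlabeled distribution is unchanged. Exactness, summed over the classes other than $y_B$, gives
$$\Pr\nolimits_2^B(O\in B,\ X\notin A_B)\ge(1-\rho/\pi_0)\Pr\nolimits_1^B(O\in B,\ \mathcal N,\ Y\ne f(X)).$$
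The likelihood ratio equals one when no labeled point of domain 2 lies in $A_B$. Arguing as above, the right sides sum to at least $\varepsilon_1-\zeta_1-n\rho-\rho/\pi_0$.

Let $N_B$ count the labeled points of domain 2 in $A_B$. By the assumption on $P_2(Y=f(X)\mid X)$, the likelihood ratio of the sample is at most $2^{N_B}$. For the $j$-th labeled point of domain 2, let $N_j$ count the other such points whose images lie within $3r$ of its own. Simultaneously for all $B$,
$$2^{N_B}\le2+2\sum_{j=1}^n(2^{N_j}-1).$$
The second term has mean at most $2n((1+\rho)^n-1)\le4n^2\rho$. The events in (11) are disjoint, so
$$\sum_B\Pr\nolimits_2^B(O\in B,\ X\notin A_B)\le2\zeta_2+4n^2\rho .$$
Hence $\zeta_1+2\zeta_2\ge\varepsilon_1-(5n^2+\pi_0^{-1})\rho$. Adding the same inequality with the domains exchanged gives (9). ∎

### Proof of Theorem 4

The dyadic bound [17, Proposition 1] states that, for every integer $t\ge0$,
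$$W(\hat\nu_k,\nu)\le2^{-t}+\sum_{j=1}^t2^{1-j}\sum_Q|\hat\nu_k(Q)-\nu(Q)|,$$
where $Q$ ranges over the dyadic cubes of side $2^{-j}$. The inner sum has mean at most $2^{jd/2}k^{-1/2}$. Choosing $2^t\le k^{1/d}<2^{t+1}$ gives $\omega_k\le9k^{-1/d}$ for $d\ge3$.

(a) For sufficiency, let
$$m_0=\lceil10K(36/\Delta)^d\rceil,\qquad n_0=\lceil C_1K\log(K\Delta^{-d})\rceil,$$
with $C_1$ a large universal constant. Keep $n_0$ labeled examples per domain, and treat $\max\{n_0,m_0\}$ others as unlabeled. The hypotheses supply enough examples. Theorem 1 applies with $\delta=\Delta/2$, and $2\omega_k\le\Delta/2$.

For necessity, let $\Psi(X)$ be uniform on $[0,1]^d\times\mathcal Y$ in both domains, with $h$ and $f$ always correct. Then $\mathcal L=0$ and $\rho\le(6r)^d/K$. Take $r=4\Delta$, so that $\zeta_i\le1/4$ by Markov's inequality. Inequalities (7) and (8) give
$$\frac{4n}K\ge\frac34\log_2\frac{K}{(24\Delta)^d}-1,\qquad 2(n+m)+1+K\ge\frac{K}{2(24\Delta)^d}.$$
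Since $\Delta\le1/100$ and $d\ge3$, these imply both necessary conditions.

(b) The upper bound is Theorem 1 with $\delta=1/m$. For the lower bound, it suffices to force each of the three terms separately.

First, take an error-free model whose features are constant in each domain, at distance $w$ from each other. By (1), $\max_iD_i\ge w/2$.

Second, the uniform pair from (a) forces $\max_iD_i\ge c_0(K/m)^{1/d}$, because $K\le n\le m$.

Third, in that uniform pair, replace the true label by a uniformly chosen different label with probability $\varepsilon$. The pair remains regular, with $W(P_1^t,P_2^t)=0$ and $\varepsilon_i=\varepsilon$. For $r=1/24$ we have $\rho\le4^{-d}/K$, so
$$2(5n^2+K)\rho\le6n^24^{-d}\le\varepsilon.$$
By (9), $\zeta_1+\zeta_2\ge\varepsilon/3$, and hence $\max_iD_i\ge\varepsilon/144$. ∎

## B Extension to More than Two Domains

With $J$ domains, let $E_{\bar a}$ be the sum of $E_b$ over the other $J-1$ cells of the same class, and put $e_{\bar a}=|E_{\bar a}|$. Lemma 1 holds unchanged, and $E_a+E_{\bar a}$ still depends on the class only.

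In (5), sum the last term over one independent example from each other domain. Then (6) still holds and $|\xi|\le2J-1$, so Lemma 3 applies with $\beta=2J-1$. In Algorithm 1, draw cards from $[\xi/\beta]$, request $2JN$ second-half examples per cell, and set $\eta=\delta/(15JKm)$ and $u=2JK\eta$.

The proof of Theorem 1, with $JK$ cells, shows that all $J$ class-conditional output laws agree for all distributions. Suppose in addition that the domains share a label distribution with class probabilities at least $\pi_0$, that $e_a,e_{\bar a},\phi_a\le1/5$ for every cell, and that $m\ge n\ge C_J\pi_0^{-1}\log(m/\delta)$ for a constant $C_J$ depending only on $J$. Since now $\sum_yv_y=1-\sum_j\varepsilon_j$, the same proof gives
$$D_i\le W(P_i^t,P_1^t)+3\sum_{j=1}^J\varepsilon_j+2\omega_k+\delta .$$
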